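# Provable Efficiency of Wasserstein Q-Learning via a Count-Weighted Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the history of an optimistic Q-learner must be tracked in order to bound its regret? We show that one number is enough: the total estimation error, with the sampling noise removed and each state-action pair weighted by its visit count. This potential obeys an exact one-step identity. Summing the identity gives a short proof of the regret bound and the average-loss PAC-MDP guarantee of Metelli, Likmeta and Restelli for Modified Wasserstein Q-Learning. The algorithm, parameters and rates are unchanged, the constants are explicit, and random rewards are allowed. Beyond basic MDP theory, the only external result used is the Azuma–Hoeffding inequality.

## 1 Introduction

A model-free learner builds each estimate from its own earlier estimates, so an error made once affects many later updates. Controlling this effect is the main difficulty in proving that such a learner explores efficiently.

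Metelli, Likmeta and Restelli [1] face this difficulty for *Modified Wasserstein Q-Learning* (MWQL). They bound its regret along the visited states (their Theorem 5.1) and deduce that it is PAC-MDP in the average loss setting (their Theorem 5.2). Their analysis follows Jin et al. [2], as do the shorter analyses of related algorithms [4, 5]. Each estimate is expanded over all earlier visits to its state-action pair. The resulting double sum is then reordered, and an infinite series of products of learning rates is evaluated.

In this paper, we prove both theorems without those three steps. After recalling the algorithm (Section 2), we introduce a potential whose increment can be read off a single update (Section 3). We then state the guarantees (Section 4) and compare the argument with earlier ones (Section 5). Appendix A treats the truncated upper bounds used in [1], and Appendix B contains the proofs.

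## 2 Preliminaries

**Markov Decision Processes.** We consider a finite MDP with states $\mathcal S$, actions $\mathcal A$ and discount factor $\gamma\in[0,1)$. At time $t=1,2,\dots$ the agent is at the pair $X_t=(S_t,A_t)$ and observes $R_{t+1}$ and $S_{t+1}$. The optimal value functions satisfy $v^*(s)=\max_a q^*(s,a)$ and $q^*(x)=\mathbb E[R+\gamma v^*(S')\mid x]$.

**Assumption 2.1.** *The rewards, $q^*$ and the values of all policies are bounded in absolute value by $q_{\max}$.*

This is weaker than Assumption B.1 of [1], under which rewards are deterministic and $0\le r\le q_\pi\le q_{\max}$. It also holds for arbitrary random rewards with $|R|\le r_{\max}$, taking $q_{\max}=r_{\max}/(1-\gamma)$.

We fix $\delta\in(0,1]$ and a horizon $T\ge3$, and abbreviate

$$B=q_{\max},\qquad N=|\mathcal S||\mathcal A|,\qquad L=\log(NT/\delta)\ge1 .$$

Let $\rho\le4B$ be such that, for each pair $x$, the variable $R+\gamma v^*(S')$ lies in an interval of length $\rho$. The value $\rho=4B$ is always valid, and $\rho=\gamma B$ is valid under the assumption of [1].

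**Regret and Average Loss.** Let $\mathcal F_t$ be the history up to $S_t$. The value of an algorithm $\mathfrak A$, viewed as a non-stationary policy, is $v_{\mathfrak A}(S_t)=\mathbb E[\sum_{j\ge0}\gamma^jR_{t+j+1}\mid\mathcal F_t]$. As in [1, 3], the instantaneous regret, instantaneous loss and average loss are

$$\Delta_t=v^*(S_t)-v_{\mathfrak A}(S_t),\qquad \ell_t=v^*(S_t)-\sum_{i=t}^T\gamma^{i-t}R_{i+1},\qquad \mathcal L_{\mathfrak A}=\frac1T\sum_{t=1}^T\ell_t .$$

**Modified Wasserstein Q-Learning.** Gaussian MWQL keeps a posterior with mean $m_t(x)$ and standard deviation $\sigma_t(x)$ for each pair. Its upper bound is $u_t=m_t+z\sigma_t$, for a fixed Gaussian quantile $z>0$. Let $\bar a_t(s)$ maximize $u_t(s,\cdot)$, with ties broken by a fixed order. Optimistic exploration (OX) plays $A_t=\bar a_t(S_t)$. The optimistic estimator (OE) propagates the posterior of $X_t'=(S_{t+1},\bar a_t(S_{t+1}))$.

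Let $n_t(x)$ count the visits to $x$ before time $t$, and write $k=k_t=n_t(X_t)+1$. The barycenter update [1, Algorithm 3] changes only the entries of $X_t$:

$$\begin{aligned}
m_{t+1}(X_t)&=(1-\alpha_k)\,m_t(X_t)+\alpha_k\big(R_{t+1}+\gamma m_t(X'_t)\big),\\
\tilde\sigma_{t+1}(X_t)&=(1-\alpha_k)\,\tilde\sigma_t(X_t)+\alpha_k\gamma\,\sigma_t(X'_t),\\
\sigma_{t+1}(X_t)&=\tilde\sigma_{t+1}(X_t)+\beta_k\sigma_b .
\end{aligned}$$

We use the prior $m_1=B$, $\sigma_1=\tilde\sigma_1=0$ and the parameters

$$\alpha_n=\frac{h+1}{h+n},\qquad \beta_n=\sqrt{\alpha_n},\qquad \sigma_b=\frac{\rho\sqrt L}{z},\qquad\text{where } h>0,\quad \frac1{1-\gamma}\le h+1\le\frac2{1-\gamma}. \tag{1}$$

The choice $h=1/(1-\gamma)$ is always admissible. For $\gamma>0$, the choice $h+1=\frac{2+\gamma}{2(1-\gamma)}$ with $\rho=\gamma B$ gives the schedule of [1, Appendix B.1]. In the notation used there, $(a,b,d)=(h+1,h,h)$, and the constant $c$ cancels in the product $\beta_n\sigma_b$.

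**Concentration.** We use the Azuma–Hoeffding inequality in the following form [14, Lemma A.7]. Suppose $\eta_1,\dots,\eta_n$ are martingale differences and, given the past, $\eta_i$ lies in an interval of deterministic length $c_i$. Then

$$\Pr\Big(\sum_i\eta_i>\sqrt{L\textstyle\sum_ic_i^2}\Big)\le e^{-2L}. \tag{2}$$

## 3 How to Account for the Propagated Error?

We first write MWQL as a scalar recursion (Section 3.1). We then subtract the sampling noise (Section 3.2) and collect what remains in a potential (Section 3.3).

### 3.1 Describing the Algorithm via Upper Bounds

Put $\tilde u_t=m_t+z\tilde\sigma_t$ and $V_t(s)=u_t(s,\bar a_t(s))$. Define the bonuses $b_0=0$ and $b_n=\rho\sqrt{L\alpha_n}$ for $n\ge1$. Since $\alpha_1=1$, we have $b_n\le b_1\le4B\sqrt L$. The algorithm starts from $\tilde u_1=B$ and satisfies

$$\tilde u_{t+1}(X_t)=(1-\alpha_k)\,\tilde u_t(X_t)+\alpha_k\big(R_{t+1}+\gamma V_t(S_{t+1})\big),\qquad u_t(x)=\tilde u_t(x)+b_{n_t(x)}. \tag{3}$$

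We need three properties of the greedy step:

- **(G1)** $\min\{B,\max_au_t(s,a)\}\le V_t(s)\le\max_au_t(s,a)$.
- **(G2)** $V_t(S_t)\le u_t(X_t)$.
- **(G3)** $V_{t+1}(s)=V_t(s)$ for $s\ne S_t$, and $V_{t+1}(S_t)\ge\min\{V_t(S_t),u_{t+1}(X_t)\}$.

All three are immediate from $V_t(s)=\max_au_t(s,a)$. We state them in this weak form because they also hold when upper bounds are truncated at $q_{\max}$ (Appendix A).

### 3.2 Removing the Noise via an Auxiliary Average

We may generate the trajectory by drawing in advance, for each pair $x$, an i.i.d. list of outcomes $(R^{x,n},S^{x,n})_{n\ge1}$. The $n$-th visit to $x$ uses the $n$-th outcome. We average the noise at $q^*$ with the algorithm's own learning rate:

$$w_0(x)=0,\qquad w_n(x)=(1-\alpha_n)\,w_{n-1}(x)+\alpha_n\big(R^{x,n}+\gamma v^*(S^{x,n})-q^*(x)\big). \tag{4}$$

**Definition 3.1** (Propagated error). *The propagated error of a pair and the overestimate of a state are*

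$$e_t(x)=\tilde u_t(x)-q^*(x)-w_{n_t(x)}(x),\qquad D_t(s)=V_t(s)-v^*(s).$$

Subtracting (4) from (3) cancels the reward and leaves

$$e_{t+1}(X_t)=(1-\alpha_k)\,e_t(X_t)+\alpha_k\gamma D_t(S_{t+1}). \tag{5}$$

The other entries of $e_t$ do not change.

### 3.3 Summing the Error via a Potential

**Definition 3.2** (Count-weighted potential). *For $t\ge1$, let*

$$\Phi_t=\sum_{x}\frac{h+n_t(x)}{h}\,e_t(x).$$

The weights are chosen to clear the denominator of $\alpha_k$. As a result, the increment of $\Phi_t$ does not involve the visit count.

**Proposition 3.1.** *On every trajectory and for every $t$,*

$$\Phi_{t+1}-\Phi_t=\frac{\gamma(h+1)}{h}\,D_t(S_{t+1})-e_t(X_t). \tag{6}$$

By (1), the coefficient $\gamma(h+1)/h$ is at most one. Each step therefore removes the error of the pair just played and adds at most the overestimate of the next state, provided that overestimate is nonnegative.

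## 4 Theoretical Analysis

The following are Theorems 5.1 and 5.2 of [1], with explicit constants.

**Theorem 4.1.** *Under Assumption 2.1, run Gaussian MWQL with OE, OX and the parameters (1). With probability at least $1-\delta$,*

$$\max\Big\{\sum_{t=1}^T\big[v^*(S_t)-v_{\mathfrak A}(S_t)\big],\ \ T\mathcal L_{\mathfrak A}\Big\}\le\frac{74\,q_{\max}}{(1-\gamma)^{3/2}}\sqrt{|\mathcal S||\mathcal A|\,T\log\frac{|\mathcal S||\mathcal A|T}{\delta}} .$$

The convention $T\ge3$ loses nothing in the regret bound. For $T\le2$ the regret is zero if $|\mathcal A|=1$, and otherwise it is at most $4B$ while $L\ge\log2$.

**Theorem 4.2.** *In the same setting, MWQL is PAC-MDP in the average loss setting. Given $\epsilon>0$, let*

$$\tau=\frac{74^2\,q_{\max}^2|\mathcal S||\mathcal A|}{\epsilon^2(1-\gamma)^3}.$$

*For any horizon $T\ge\max\{3,\,2\tau\log(2\tau|\mathcal S||\mathcal A|/\delta)\}$, we have $\mathcal L_{\mathfrak A}\le\epsilon$ with probability at least $1-\delta$. In particular, it suffices to take*

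$$T=\mathcal O\left(\frac{q_{\max}^2|\mathcal S||\mathcal A|}{\epsilon^2(1-\gamma)^3}\log\frac{q_{\max}^2|\mathcal S|^2|\mathcal A|^2}{\delta\epsilon^2(1-\gamma)^3}\right).$$

## 5 Related Works

A first line of work concerns optimistic Q-learning. The learning rate $(h+1)/(h+n)$, the size of the bonus and the inductive proof of optimism come from Jin et al. [2]. Their analysis is built on the weights $\alpha_n^i=\alpha_i\prod_{j=i+1}^n(1-\alpha_j)$. It was carried to discounted problems in [1, 4, 5, 6, 7], and a 2026 monograph still follows it [8, Section 5.5.1]. More elaborate algorithms achieve a better dependence on $1-\gamma$ [9, 10].

The closest and shortest arguments we know are those of Wei et al. [4, Lemma 3] and Liu and Su [5]. From [4] we take the plan of bounding the gaps $v^*(S_t)-q^*(X_t)$ by cancelling the overestimates of consecutive states. Neither work analyzes MWQL: the first forces the estimates to decrease, and the second alternates between two tables. The table below lists the steps that our proof replaces.

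| Earlier step | Replacement |
|---|---|
| Expand each error over its past visit times [1, 2, 4, 5] | The one-step recursion (5) |
| Evaluate $\sum_{n\ge i}\alpha_n^i=1+1/h$ (handled with Gamma functions in [1]) | Multiply (5) by $h+k$ |
| Reorder a double sum over times and earlier visits | Telescope (6) |
| Reach the average loss through an adjusted loss and two results of [3], as in [1] | One recursion, (10), shared by regret and loss |

A second line of work is stochastic approximation. Subtracting an auxiliary noise average is classical [11], and the version (4), with the noise evaluated at $q^*$, appears in Wainwright [12]. Scaling an error by the inverse step size is familiar from online gradient descent [13], and a related scaling occurs in [12, Corollary 1]. Writing discounted regret in terms of gaps is also known [7]. Our contribution is the potential $\Phi_t$ and the proof built on (6), which is the one-step counterpart of the series identity of [2]. We are not aware of an earlier regret analysis of Q-learning in this form.

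## 6 Discussion and Conclusions

The guarantees of MWQL follow from one identity and three short lemmas. Once the noise averages lie within the bonuses, the bound on the gaps is deterministic. The lemma on self-loops is needed because the estimates of MWQL can move in both directions.

The argument also avoids two delicate steps in [1]. Lemma B.3 there applies concentration to $v_{\mathfrak A}$ as though it were a fixed function of the state, although it depends on the history. Here only $v^*$ enters the per-pair concentration bound. In addition, the pseudocode of [1] propagates untruncated posteriors, while its analysis propagates truncated upper bounds. Our proof covers both. As in [1], we do not treat exploration by posterior sampling.

## References

[1] A. M. Metelli, A. Likmeta, M. Restelli. Propagating uncertainty in reinforcement learning via Wasserstein barycenters. NeurIPS, 2019.

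[2] C. Jin, Z. Allen-Zhu, S. Bubeck, M. I. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.

[3] A. L. Strehl, M. L. Littman. An analysis of model-based interval estimation for Markov decision processes. *Journal of Computer and System Sciences* 74(8), 2008.

[4] C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma, R. Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. ICML, 2020.

[5] S. Liu, H. Su. Regret bounds for discounted MDPs. arXiv:2002.05138, 2020.

[6] K. Dong, Y. Wang, X. Chen, L. Wang. Q-learning with UCB exploration is sample efficient for infinite-horizon MDP. arXiv:1901.09311, 2019.

[7] K. Yang, L. F. Yang, S. S. Du. Q-learning with logarithmic regret. AISTATS, 2021.

[8] Y. Chen, Y. Chi, J. Fan, G. Li, Y. Wei, Y. Yan. Statistical foundations of reinforcement learning: a non-asymptotic perspective. arXiv:2610.41903, 2026.

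[9] J. He, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for discounted MDPs. NeurIPS, 2021.

[10] X. Ji, G. Li. Regret-optimal model-free reinforcement learning for discounted MDPs with short burn-in time. arXiv:2305.15546, 2023.

[11] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16, 1994.

[12] M. J. Wainwright. Stochastic approximation with cone-contractive operators. arXiv:1905.06265, 2019.

[13] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69, 2007.

[14] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

## A Details on Truncated Upper Bounds

In [1, Appendix B.1.1], the action $\bar a_t(s)$ maximizes $\min\{B,u_t(s,\cdot)\}$ instead of $u_t(s,\cdot)$. Two choices of $V_t$ in (3) appear there. Appendix B uses only (3) and (G1)–(G3), so the theorems hold for each choice once these properties are checked. In both cases $V_t(s)$ depends only on $u_t(s,\cdot)$, which gives the first part of (G3).

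**Truncated target** (the recursion analyzed in [1]). Here $V_t(s)=\min\{B,\max_au_t(s,a)\}$, so (G1) holds. We have $V_t(S_t)=\min\{B,u_t(X_t)\}$, which gives (G2). Finally, $V_{t+1}(S_t)\ge\min\{B,u_{t+1}(X_t)\}$ and $B\ge V_t(S_t)$ give (G3).

**Untruncated target** (Algorithm 3 of [1]). Here $V_t(s)=u_t(s,\bar a_t(s))$, and (G1) and (G2) are immediate. For (G3), suppose first that $u_{t+1}(X_t)\ge B$. Then $A_t$ remains the first maximizer of the truncated bounds, so $V_{t+1}(S_t)=u_{t+1}(X_t)$. Otherwise, (G1) gives $V_{t+1}(S_t)\ge u_{t+1}(X_t)$.

## B Proofs and Derivations

*Proof of Proposition 3.1.* Multiplying (5) by $h+k$ gives

$$(h+k)\,e_{t+1}(X_t)=(k-1)\,e_t(X_t)+\gamma(h+1)D_t(S_{t+1}).$$

Subtract $(h+k-1)\,e_t(X_t)$ from both sides and divide by $h$. $\square$

### B.1 Concentration

Let $\mathcal E$ be the event that $|w_n(x)|\le b_n$ for all pairs $x$ and all $n\le T$.

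**Lemma B.1.** $\Pr(\mathcal E^c)\le2NTe^{-2L}$.

*Proof.* By (4), $w_n(x)$ is a linear combination, with deterministic coefficients, of independent centered variables of range at most $\rho$. The sum $\kappa_n$ of the squared coefficients satisfies $\kappa_1=\alpha_1=1$ and $\kappa_n=(1-\alpha_n)^2\kappa_{n-1}+\alpha_n^2$. Since $(1-\alpha_n)\alpha_{n-1}=\frac{n-1}{h+n-1}\alpha_n\le\alpha_n$, induction gives

$$\kappa_n\le(1-\alpha_n)\alpha_n+\alpha_n^2=\alpha_n .$$

Apply (2) to $\pm w_n(x)$ and take a union bound over $x$ and $1\le n\le T$. $\square$

### B.2 Optimism

On $\mathcal E$, Definition 3.1 and (3) give, for all $x$ and all $t\le T+1$,

$$e_t(x)\le u_t(x)-q^*(x)\le e_t(x)+2b_{n_t(x)}. \tag{7}$$

**Lemma B.2.** *On $\mathcal E$, we have $e_t\ge0$ and $D_t\ge0$ for all $t\le T+1$.*

*Proof.* Initially $e_1=B-q^*\ge0$. If $e_t\ge0$, then $u_t\ge q^*$ by (7). Hence $D_t\ge0$ by (G1), and $e_{t+1}\ge0$ by (5). $\square$

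### B.3 Self-Loops

Identity (6) involves $D_t(S_{t+1})$, whereas the next step involves $D_{t+1}(S_{t+1})$. These can differ only if the agent stays in the same state.

**Lemma B.3.** *On every trajectory, $D_t(S_{t+1})\le D_{t+1}(S_{t+1})+b_{k-1}+\alpha_k(2B+b_1)$.*

*Proof.* Let $M=(B+b_1)/(1-\gamma)$. If $\tilde u_t\le B+\gamma M$, then (G1) gives $V_t\le B+\gamma M+b_1=M$, and (3) gives $\tilde u_{t+1}\le B+\gamma M$. As $\tilde u_1=B$, it follows that $V_t\le M$ for all $t$.

If $S_{t+1}\ne S_t$, the claim follows from the first part of (G3). Otherwise, put $V=V_t(S_t)$. By (G2), $\tilde u_t(X_t)\ge V-b_{k-1}$, so (3) yields

$$u_{t+1}(X_t)\ge(1-\alpha_k)(V-b_{k-1})+\alpha_k(\gamma V-B)\ge V-b_{k-1}-\alpha_k\big((1-\gamma)V+B\big).$$

Now use $(1-\gamma)V\le B+b_1$ and the second part of (G3). $\square$

### B.4 Main Result

Let $g_t=v^*(S_t)-q^*(X_t)\in[0,2B]$ be the gap of the action played.

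**Proposition B.1.** *On $\mathcal E$, we have $\sum_{t=1}^Tg_t\le46B\sqrt{(h+1)NTL}$.*

*Proof.* Put $\Psi_t=\Phi_t-D_t(S_t)$. For $t\le T$,

$$\begin{aligned}
g_t&\le e_t(X_t)-D_t(S_t)+2b_{k-1}\\
&\le\Phi_t-\Phi_{t+1}+D_t(S_{t+1})-D_t(S_t)+2b_{k-1}\\
&\le\Psi_t-\Psi_{t+1}+3b_{k-1}+\alpha_k(2B+b_1).
\end{aligned}\tag{8}$$

The first line uses (G2) and (7). The second uses (6), $\gamma(h+1)\le h$ and $D_t\ge0$. The third is Lemma B.3.

We sum (8) over $t$. At the start, $\Psi_1\le\Phi_1\le2BN$. At the end, (G1), (7) and $e_{T+1}\ge0$ give

$$D_{T+1}(S_{T+1})\le\max_xe_{T+1}(x)+2b_1\le\Phi_{T+1}+2b_1,$$

so $\Psi_{T+1}\ge-2b_1$.

Along the visits to a pair $x$, the index $k_t$ runs through $1,\dots,n_{T+1}(x)$. Since $b_0=0$, this gives $\sum_tb_{k_t-1}\le\sum_tb_{k_t}=b_1\sum_t\sqrt{\alpha_{k_t}}$. Also $\alpha_k\le\sqrt{\alpha_k}\le\sqrt{(h+1)/k}$, and by Cauchy–Schwarz,

$$\sum_{t=1}^T\sqrt{\alpha_{k_t}}\le2\sqrt{h+1}\sum_x\sqrt{n_{T+1}(x)}\le2\sqrt{(h+1)NT}. \tag{9}$$

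Therefore

$$\sum_{t=1}^Tg_t\le2BN+2b_1+(8b_1+4B)\sqrt{(h+1)NT}.$$

If $N\le T$, the claim follows from $N\le\sqrt{NT}$, $b_1\le4B\sqrt L$ and $L\ge1$. If $N>T$, it follows directly from $\sum_tg_t\le2BT\le2B\sqrt{NT}$. $\square$

*Proof of Theorem 4.1.* Both $Y_t=\Delta_t$ and $Y_t=\ell_t$ satisfy

$$Y_t=g_t+\eta_t+\gamma Y_{t+1}\quad(t\le T),\qquad Y_{T+1}\le2B, \tag{10}$$

where $\eta_t$ is $\mathcal F_{t+1}$-measurable and, given $\mathcal F_t$, is centered with range at most $4B$:

- For the regret, the Bellman equations give $\Delta_t=g_t+\gamma\,\mathbb E[\Delta_{t+1}\mid\mathcal F_t]$, with $0\le\Delta_t\le2B$. Take $\eta_t=\gamma(\mathbb E[\Delta_{t+1}\mid\mathcal F_t]-\Delta_{t+1})$.
- For the loss, $\ell_{T+1}=v^*(S_{T+1})$ and $\ell_t-\gamma\ell_{t+1}=v^*(S_t)-R_{t+1}-\gamma v^*(S_{t+1})$. Take $\eta_t=q^*(X_t)-R_{t+1}-\gamma v^*(S_{t+1})$.

Let $\omega_t=1+\gamma+\dots+\gamma^{t-1}\le1/(1-\gamma)$. Multiply (10) by $\omega_t$ and sum, using $\omega_1=1$ and $\omega_{t+1}-\gamma\omega_t=1$:

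$$\sum_{t=1}^TY_t=\sum_{t=1}^T\omega_tg_t+\sum_{t=1}^T\omega_t\eta_t+\gamma\omega_TY_{T+1}.$$

By (2), $\sum_t\omega_t\eta_t\le4B\sqrt{TL}/(1-\gamma)$ except with probability $e^{-2L}$. When this bound and $\mathcal E$ both hold, $g_t\ge0$ and Proposition B.1 give

$$\sum_{t=1}^TY_t\le\frac{(46+4+2)B}{1-\gamma}\sqrt{(h+1)NTL}\le\frac{74B}{(1-\gamma)^{3/2}}\sqrt{NTL},$$

where the last step uses $h+1\le2/(1-\gamma)$.

By Lemma B.1, the total failure probability for the two choices of $Y$ is at most $(2NT+2)\,\delta^2/(NT)^2$. This is at most $\delta$ because $NT\ge3$. $\square$

*Proof of Theorem 4.2.* By Theorem 4.1, $\mathcal L_{\mathfrak A}\le\epsilon\sqrt{\tau L/T}$ with probability at least $1-\delta$. The condition on $T$ and the inequality $\log y\le y$ give

$$\tau L=\tau\log\frac{2\tau N}{\delta}+\tau\log\frac{T}{2\tau}\le\frac T2+\frac T2=T .\qquad\square$$
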